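\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\ind}{\mathbf{1}}

\title{\bf An All-or-Nothing Threshold for Fitting Random Sparse Markov Models to Noisy Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Sparse Markov Model (SMM) of order $m$ on $d$ letters divides the $d^m$ histories into a few groups, each with a single transition vector. Standard fitting methods start from transition counts, which a fixed rate of reading errors corrupts almost entirely when $m$ is large. We determine exactly what such errors cost when the partition is drawn at random. The transition vectors, group proportions and memoryless error channel are fixed, known and nondegenerate. We assume that the vectors are positive and average to the uniform distribution, and that their mean entropy exceeds half the mutual information of the channel. For a sequence of length $\tau d^m$, with $m\to\infty$, there is an explicit threshold $\tau_c$. Below it, no estimator of the partition asymptotically improves on guessing. Above it, almost all transitions can be restored exactly without knowing the partition, and the partition can be estimated with the same limiting risk as from the error-free sequence. The estimator attaining this risk is not computationally efficient.
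\end{abstract}

\noindent{\it Keywords:} Clustering, hidden Markov model, denoising, phase transition.

\section{Introduction}

Consider a time series $\{X_t\}$ on an alphabet $\Sigma$ of $d$ letters, and write $V_t=(X_{t-m},\ldots,X_{t-1})$ for its history of order $m$. The series follows a Sparse Markov Model (SMM) with $k$ groups if
\begin{equation}\label{smm}
\PP(X_t=a\mid X_s,\ s<t)=R_{z(V_t)}(a),\qquad a\in\Sigma,
\end{equation}
for probability vectors $R_1,\ldots,R_k$ and a labelling $z:\Sigma^m\to\{1,\ldots,k\}$. There are only $k(d-1)$ real parameters. The difficulty lies in the partition of the $p=d^m$ histories that $z$ defines.

These models were studied by \citet{garcia} and \citet{jaaskinen}, and \citet{bennett} fitted them by Gibbs sampling. \citet{mlm} applied convex clustering to the empirical transition vectors and proved consistency for fixed $m$. For growing order, \citet{mml} gave a central limit theorem, while \citet{sanders} studied the sample size needed to cluster the states of a block Markov chain. These results concern a sequence that is read without error.

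The application in \citet{mlm}, identifying viruses from their genomes, is motivated by samples that are noisy or incomplete. Noise is a serious obstacle for a model of high order. If each letter is misread with probability $\delta$, only a fraction $(1-\delta)^{m+1}$ of the observed transitions are correct. When the length $n$ is proportional to $p$, most histories are never seen correctly even once. One might therefore expect any fixed error rate to increase the required length by a factor exponential in $m$.

In this paper we show that this need not be so, and we find the exact cost of noise for a randomly drawn partition. Let $h$ be the mean entropy of the transition vectors, and let $I_W$ be the information that a noisy letter carries about a uniform one. We assume that all parameters except the partition are known and nondegenerate, that the vectors are positive with uniform average, and that $I_W<2h$. The last condition holds at every noise level if $h>\frac12\log d$. For $n=\lfloor\tau p\rfloor$, the error-free sequence has an explicit entropy $h_\tau$ per letter for an observer who does not know the partition. We prove that the smallest expected fraction of misclassified histories converges to
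\[
\begin{cases}
\text{its value with no data at all},& \text{if } h_\tau>I_W,\\
\text{its value with the error-free sequence},& \text{if } h_\tau<I_W.
\end{cases}
\]
In the second case the sequence acts as its own error-correcting code, although the code is unknown and a typical history occurs only a bounded number of times.

When the partition is known, the chain resembles a random trellis code \citep{viterbi,merhav}, and $h<I_W$ is Shannon's condition for decoding. For unknown sources, the universal denoiser of \citet{weissman} is asymptotically optimal when each context that it uses is seen many times. \citet{sharan} gave polynomial sample bounds for certain hidden Markov models with many states. Neither result reaches the regime of a bounded number of observations per state. The closest result in spirit is that of \citet{romanov}, who showed that channel capacity determines when unlabelled samples from a random Gaussian mixture are as useful as labelled ones. All-or-nothing transitions were established for sparse regression by \citet{reeves} and for sparse tensor models by \citet{nilesweed}. Like them, we use a truncated second moment. The new difficulty is that two very different partitions can generate similar sequences, for instance when one sequence is a local recoding of the other. We show that all such similarities between two typical partitions can be recorded in $o(p)$ bits.

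Section \ref{sec:method} sets out the model and the estimator. Section \ref{sec:results} contains the conditions and the results, Section \ref{sec:example} gives an example, and Section \ref{sec:summary} lists what remains open. All proofs are in the appendix.

\section{Methodology}\label{sec:method}

\subsection{Notation}

The labels $z(w)$, $w\in\Sigma^m$, are independent with distribution $\pi=(\pi_1,\ldots,\pi_k)$. Given $z$, the chain \eqref{smm} is stationary. We observe $Y=(Y_1,\ldots,Y_n)$, where, given $z$ and $X=(X_1,\ldots,X_n)$, the $Y_t$ are independent with distributions $W(\cdot|X_t)$ on a finite set. This covers both substituted and missing letters. Probabilities and entropies include the average over $z$ unless we say otherwise. Throughout, $d,k,\pi,R,W$ and $\tau>0$ are fixed, $n=\lfloor\tau p\rfloor$, and $m\to\infty$.

Put $\nu(y)=d^{-1}\sum_aW(y|a)$, which we may take to be positive, and
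\[
\Lambda(a,y)=\frac{W(y|a)}{\nu(y)}\le d,\qquad
I_W=\frac1d\sum_{a,y}W(y|a)\log\Lambda(a,y),\qquad
h=\sum_\alpha\pi_\alpha H(R_\alpha).
\]
For words, $W$, $\nu$ and $\Lambda$ denote products over the letters. For a count vector $\bN=(N_a)_{a\in\Sigma}$, let
\[
f(\bN)=\sum_\alpha\pi_\alpha\prod_aR_\alpha(a)^{N_a},\qquad
\bar R(a|\bN)=\frac{f(\bN+\mathbf e_a)}{f(\bN)},
\]
where $\mathbf e_a$ is a unit vector. The risk of an estimated labelling $\hat z$ is
\[
\mathcal R(\hat z)=\E\min_\sigma\frac1p\,\#\{w:\sigma(\hat z(w))\ne z(w)\},
\]
where $\sigma$ runs over the permutations of the groups. A constant guess has limiting risk $1-\pi_{\max}$, with $\pi_{\max}=\max_\alpha\pi_\alpha$.

\subsection{Description of the Method}

We first restore the sequence and then classify the histories. Cut the time axis into $J=\lfloor n/L\rfloor$ segments of length $L\sim m^5$; the exact value is fixed in the appendix. Call the first $2m^4$ positions of a segment its \emph{head}, and the remaining ones its \emph{tail}. For a candidate sequence $x$, let $\bN_w(x)$ count the letters that follow the history $w$ within segments. Draw one sequence $X'$ with probability proportional to
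\begin{equation}\label{post}
\prod_{w\in\Sigma^m}f(\bN_w(x))\prod_{t\text{ in a tail}}W(Y_t|x_t),
\end{equation}
and fill the last $n-JL$ positions arbitrarily. Then set
\begin{equation}\label{assign}
\hat z(w)=\arg\max_\alpha\ \pi_\alpha\prod_aR_\alpha(a)^{N_{w,a}(X')}.
\end{equation}

\subsection{Computational considerations}

One can sample from \eqref{post} by running the forward--backward algorithm for each of the $k^p$ labellings. We do not know a polynomial-time substitute. The method serves to establish what the data allow, and our impossibility results apply to every estimator, whatever its cost.

\section{Conditions and Theoretical Results}\label{sec:results}

\subsection{Conditions}

We use the following conditions.

\medskip\noindent
(A1) All $\pi_\alpha$ and $R_\alpha(a)$ are positive, the vectors $R_\alpha$ are distinct, and there is no letter $a$ for which $R_\alpha(a)$ is the same for all $\alpha$.

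\medskip\noindent
(A2) $\sum_\alpha\pi_\alpha R_\alpha(a)=1/d$ for every $a$.

\medskip\noindent
(A3) The distributions $W(\cdot|a)$ are distinct, and $I_W<2h$.

\medskip
Condition (A2) makes most stationary probabilities comparable to $1/p$, so that $n=\tau p$ is the natural scale. Their fluctuations are described by a multiplicative cascade \citep{kahane}. Give the vertices of the infinite rooted $d$-ary tree independent labels $\alpha(\cdot)$ with law $\pi$, take independent uniform letters $a_1,a_2,\ldots$, and put
\[
\Omega_j=\sum_{(o_1,\ldots,o_j)}\ \prod_{i=1}^jR_{\alpha(o_i)}(a_i),
\]
where the sum is over paths descending from the root, with $o_i$ at depth $i$. Let $r$ and $\bar r<1$ be the smallest and largest of the $R_\alpha(a)$. By (A2), $\Omega_j$ is a martingale of mean one. Each of its terms is at most $\bar r^j$, so $\E(\Omega_{j+1}-\Omega_j)^2=O(\bar r^j)$. Hence it converges in $L^2$, exponentially fast, to a limit $\Omega$.

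Given $\Omega$, let $M_\tau$ be Poisson with mean $\tau\Omega$. This will be the limiting number of visits to a history. Let $i_j$ be the mutual information between a label $\alpha\sim\pi$ and $j$ independent draws from $R_\alpha$, and let $e_j$ be the Bayes error in guessing $\alpha$ from these draws. Define
\[
\iota(\tau)=\E\,i_{M_\tau},\qquad h_\tau=h+\frac{\iota(\tau)}{\tau},\qquad
\varepsilon(\tau)=\E\,e_{M_\tau}<1-\pi_{\max}.
\]
The following auxiliary result gives the error-free benchmark.

\begin{proposition}\label{prop:clean}
Under (A1) and (A2), $H(X)/n\to h_\tau$, and the smallest risk of an estimator based on $X$ tends to $\varepsilon(\tau)$. The function $\tau\mapsto h_\tau$ is continuous and decreases strictly from $\log d$ to $h$.
\end{proposition}

\subsection{Main Results}

Set $\tau_c=\inf\{\tau>0:h_\tau<I_W\}$. If $h<I_W<\log d$, this is the unique positive solution of
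\begin{equation}\label{tauc}
\iota(\tau_c)=\tau_c\,(I_W-h).
\end{equation}
If $I_W\le h$, then $\tau_c=\infty$. Our first theorem gives the uncertainty that the noise leaves about the sequence.

\begin{theorem}\label{thm:entropy}
Under (A1)--(A3), for every $\tau>0$,
\[
\frac1nH(X\mid Y)\longrightarrow\max\{h_\tau-I_W,\,0\}.
\]
\end{theorem}

The lower bound is elementary, since $Y$ carries at most $nI_W+o(n)$ nats about $X$. The content of the theorem is that none of this capacity is wasted. We next describe the two sides of the threshold.

\begin{theorem}\label{thm:nothing}
Suppose that (A1)--(A3) hold and $\tau<\tau_c$. Then:
\begin{itemize}
\item[(a)] every estimator $\hat z$ based on $Y$ has $\liminf\mathcal R(\hat z)\ge1-\pi_{\max}$;
\item[(b)] $n^{-1}\sum_{t=1}^nI(X_t;Y\mid Y_t)\to0$.
\end{itemize}
\end{theorem}

Part (b) says that the rest of the sequence gives no help in correcting a letter.

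\begin{theorem}\label{thm:all}
Suppose that (A1)--(A3) hold and $\tau>\tau_c$. Then:
\begin{itemize}
\item[(a)] the sequence $X'$ drawn from \eqref{post} satisfies
\[
\frac1n\,\E\,\#\{t:(X'_{t-m},\ldots,X'_t)\ne(X_{t-m},\ldots,X_t)\}\longrightarrow0;
\]
\item[(b)] the estimator \eqref{assign} has $\mathcal R(\hat z)\to\varepsilon(\tau)$.
\end{itemize}
\end{theorem}

Part (a) is much stronger than a vanishing rate of wrong letters, since one error in every $m$ letters would spoil all transitions. It implies that $X'$ and $X$ have identical transition counts at all but $o(p)$ histories, in expectation. For those histories, a count-based procedure such as convex clustering receives exactly its error-free input. By Proposition \ref{prop:clean}, the risk in (b) is optimal. The limiting optimal risk is therefore determined at every $\tau\ne\tau_c$, and it depends on the channel only through $\tau_c$.

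\section{An Example}\label{sec:example}

The second simulation design of \citet{mlm} has $d=k=4$, with $R_\alpha(\alpha)=0.7$ and all other entries $0.1$. Take equal group proportions. Then $h\approx1.357$ bits, so $I_W<2h$ for every channel. If a letter is replaced with probability $\delta$ by one of the other three, chosen uniformly, then
\[
I_W=2+(1-\delta)\log_2(1-\delta)+\delta\log_2(\delta/3)\quad\text{bits}.
\]
For $\delta<3/4$, the threshold is finite exactly when $\delta<\delta_c\approx0.103$. Since $\iota(\tau)$ increases to $H(\pi)=2$ bits, \eqref{tauc} gives $\tau_c\le2/(I_W-h)$, with asymptotic equality as $\delta\uparrow\delta_c$.

At $\delta=0.05$ this bound is below $7.3$. Thus, for large $m$, a sequence of $7.3\cdot4^m$ letters with five per cent errors yields the partition as accurately as a perfect one. The fraction of its transitions that are read correctly is only $0.95^{m+1}$.

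\section{Summary}\label{sec:summary}

Under (A1)--(A3), a noisy sequence from a random SMM is asymptotically either useless for estimating the partition or as good as an error-free one. Equation \eqref{tauc} gives the boundary. We have not treated $\tau=\tau_c$, unknown transition vectors, models that violate (A2), or the range $I_W\ge2h$. We also do not know whether the threshold can be reached in polynomial time. The results are asymptotic, and the proofs give no useful numerical bounds for small orders.

\appendix
\section{Proof of Theorems}

Constants $c,C>0$ depend only on the fixed parameters, and $m$ is large. The symbol $\eta$ denotes a quantity of order $O(m^{-c})$. All three may change from line to line. We use the scales
\[
g=\lfloor m^{1/4}\rfloor,\qquad \kappa=m^{1/3},\qquad b=\lfloor m^{1/2}\rfloor,\qquad B=bg .
\]
Let $L$ be the least integer with $L\ge m^5$ such that $B\lfloor g/2\rfloor$ divides $L-m$.

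\subsection{Reduction to independent reads}

The first lemma is a standard device for upper tails \citep{janson,harel}.

\begin{lemma}\label{lem:moment}
Let $F$ be a nonnegative combination of indicators, each prescribing at most $\ell$ labels. Suppose that the conditional mean of $F$, given any values of any $j\ell$ or fewer labels, is at most $\lambda$. Then $\E F^j\le\lambda^j$.
\end{lemma}

\begin{proof}
Expand $F^{j-1}$ into indicators and condition on each. This gives $\E F^j\le\lambda\,\E F^{j-1}$.
\end{proof}

Let $P$ be the transition matrix of $\{V_t\}$ given $z$, and put $\omega(w)=\sum_vP^g(v,w)$, so that $\omega/p$ is a probability vector. Let $\mathcal B(w)$ be the set of histories from which $w$ can be reached in between $1$ and $g$ steps. Their labels determine $\omega(w)$, and each of them contains the first $m-g$ letters of $w$. The next lemma is analogous to results of \citet{bordenave} for random digraphs.

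\begin{lemma}\label{lem:mix}
With probability at least $1-e^{-m}$, $\ \max_v\|P^{m^3}(v,\cdot)-\omega/p\|_1\le C/m$.
\end{lemma}

\begin{proof}
Put $T=m^3$, fix $v$ and $w$, and let $U_t$ be the history after $t$ steps from $v$. Kill the chain when it has generated a word of length $\lceil m/2\rceil$ that occurred earlier. For every $z$, this happens by time $T$ with probability at most $(T+m)^2\bar r^{m/2}$. Kill it also if it is in $\mathcal B(w)$ before time $T-g$. A path with $U_T=w$ that breaks the second rule also breaks the first. Let $F$ be the probability, given $z$, that the chain is alive at time $T-g$ and that $U_T=w$.

Condition on the labels of $\mathcal B(w)$ and of a set $S$ with $|S|\le m^6$, and average over the other labels. At times $m\le t<T-g$, a live chain outside $S$ meets a label not yet seen. By (A2), its next letter is then uniform. Let $\rho_t=\max_u\PP(\text{alive at }t,\ U_t=u)$, and choose $j=O(\log m)$ with $m^7\bar r^j\le1/2$. We distinguish whether $S$ is visited while the first $m-j$ letters of $u$ are generated. This gives
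\[
\rho_t\le\bar r^j\Big(d^{j-m}+m^7\max_{t-m\le s<t}\rho_s\Big),\qquad 2m\le t\le T-g .
\]
Iterating, we get $\rho_t\le m^C/p$ for $T/2\le t\le T-g$. Making the same distinction for the $m$ letters of $U_{T-g}$, we bound the conditional mean of $F$ by
\[
\frac{\omega(w)}p+\frac{\bar r^gm^C}{p}\le\frac{\omega(w)+1/m}{p}.
\]
Apply Lemma \ref{lem:moment} to the moment of order $m^3$, conditionally on the labels of $\mathcal B(w)$. The probability that $F$ exceeds $1+1/m$ times the last bound is at most $e^{-m^2/2}$. A union bound over $v$ and $w$ gives $\sum_w(P^T(v,w)-\omega(w)/p)^+\le C/m$ for all $v$, which suffices.
\end{proof}

A \emph{read} is a sequence of length $L$ that starts with $m$ independent uniform letters and continues according to \eqref{smm}. By Lemma \ref{lem:mix}, outside an event of probability $e^{-m}$, the chain is within $(C/m)^m$ of stationarity after $m^4$ steps from any start. So the tails of our $J$ segments can be coupled, with failure probability $O(e^{-m})$, to the tails of $J$ reads that are independent given $z$. The other positions number $O(n/m)$. Entropies and mutual informations in the two models therefore differ by $O(n/m)$.

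From now on, $X$ consists of $J$ reads and $n=JL$. A \emph{transition} is a position that is not among the first $m$ of its read. The probability of $X=x$ is $d^{-mJ}\prod_wf(\bN_w(x))$, so \eqref{post} is the posterior given the noisy tails. We shall use two facts.

\medskip\noindent
(F1) Take the reads in any fixed order. Given all letters before a transition $t$, the law of $X_t$ is $\bar R(\cdot|\bN)$, where $\bN$ counts the earlier transitions out of $V_t$. It is uniform if $V_t$ is new.

\medskip\noindent
(F2) Until a history repeats, the triples $(z(V_t),X_t,Y_t)$ of one read are generated independently with law $\pi_\alpha R_\alpha(a)W(y|a)$. They can thus be coupled to independent triples with failure probability $e^{-cm}$. In particular, with probability $1-e^{-cm}$ the read is \emph{simple}: any two of its words of length $\lceil m/2\rceil$, at different positions, differ in more than $m/10$ places.

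\medskip
We divide the transitions of each read into \emph{cells} of length $B\lfloor g/2\rfloor\sim m/2$. Each cell is divided into \emph{long blocks} of length $B$, and each long block into \emph{short blocks} of length $b$.

\subsection{Proof of Proposition \ref{prop:clean}}

The sequence $i_j$ is concave and bounded, with $i_0=0$ and $i_1=\log d-h>0$. Hence
\[
\iota'(\theta)=\E\big[\Omega\,(i_{M_\theta+1}-i_{M_\theta})\big]
\]
decreases strictly from $\log d-h$ to $0$. This proves the statements about $\tau\mapsto h_\tau$.

Let $\Omega^*$ have the size-biased law of $\Omega$, and let $\alpha\sim\pi$ be independent of it. Given these, let $X^*\sim R_\alpha$ and $N^*_a\sim\mathrm{Poisson}(\theta\Omega^*R_\alpha(a))$, $a\in\Sigma$, be independent.

\begin{lemma}\label{lem:local}
Let $\bN_w$ be the counts from $j\le J$ reads, and let $\theta=jL/p$. Let $t,t'$ lie in the tail of a further read, with $t'-t>g$. Then $(\bN_{V_t},X_t)$ and $(\bN_{V_{t'}},X_{t'})$ are jointly within $\eta$, in total variation, of two independent copies of $(\bN^*,X^*)$. For a uniform history $w$, the pair $(z(w),\bN_w)$ is within $\eta$ of $(\alpha,\bN^*)$ with $\Omega^*$ replaced by $\Omega$.
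\end{lemma}

\begin{proof}
For all but a fraction $e^{-cm}$ of the histories, $\mathcal B(w)$ together with its root $w$ is a $d$-ary tree of depth $g$. So for uniform $w$, the pair $(\omega(w),z(w))$ is within $e^{-cm}$ of $(\Omega_g,\alpha)$. Let $L\bar q(w)$ be the expected number of transitions out of $w$ in one read, given $z$. Using $\omega\le d^g$ and Lemma \ref{lem:mix}, we have
\begin{equation}\label{density}
\E\,\frac1p\sum_w\omega(w)^2\le C,\qquad \E\|\bar q-\omega/p\|_1\le C/m .
\end{equation}

Given $z$, the law of $V_t$ is within $C/m$ of $\omega/p$ on the event of Lemma \ref{lem:mix}. Thus $(\omega(V_t),z(V_t),X_t)$ is within $\eta$ of $(\Omega_g^*,\alpha,X^*)$, where $\Omega_g^*$ is size-biased. On a simple read, the trees $\mathcal B(V_t)$ and $\mathcal B(V_{t'})$ are disjoint, and each meets the read only in the $g$ preceding histories. Up to a reordering of branches, the triple at $t$ is a function of $(z(V_s),X_s)_{t-g\le s\le t}$ and of unused labels. By (F2), the triples at $t$ and $t'$ are independent up to an error $e^{-cm}$.

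Now fix $z$ and a simple read, and write $v=V_t$, $w=V_{t'}$. Neither history can be followed by $v$ or $w$ within $g$ steps. So the number $\xi$ of transitions out of $\{v,w\}$ in another read satisfies
\[
\E\,\xi(\xi-1)+(\E\xi)^2\le CL\bar r^g\,\E\xi .
\]
Up to a constant, the left side bounds the distance between that read's counts and independent Poisson variables with the same means. Sum over the $j$ reads, and change the means to $\theta\omega(u)R_{z(u)}(a)$ for $u\in\{v,w\}$. The total error is at most
\[
C\sum_{u\in\{v,w\}}\min\big\{1,\ L\bar r^gp\,\bar q(u)+|p\,\bar q(u)-\omega(u)|\big\}.
\]
Its expectation is $\eta$, by \eqref{density} and the Cauchy--Schwarz inequality. Replacing $\Omega_g$ by $\Omega$ costs $e^{-cg}$. The argument for a uniform history is the same.
\end{proof}

For a set $A$ of transitions, let $\mathcal M_A(x)=\prod_wf(\bN^A_w(x))$, where $\bN^A$ counts only the transitions in $A$.

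\begin{lemma}\label{lem:select}
We have $|H(X)-nh_\tau|\le n\eta$. Moreover, let $A$ be a random union of long blocks, with arbitrary dependence on $X$. Then
\[
\E\log\mathcal M_A(X)\le-h_\tau\E|A|+n\eta .
\]
\end{lemma}

\begin{proof}
Take the reads in one of their $J$ cyclic orders. Let $\gamma_t\in[\log r,0]$ be the logarithm of the predictive probability of $X_t$ in (F1). Put $\theta_t=jL/p$ if $j$ reads precede that of $t$. The entropy of a further draw from $R_\alpha$, given $j$ earlier draws, is $h+i_{j+1}-i_j$. Hence
\[
\E\log\bar R(X^*|\bN^*)=-h-\iota'(\theta).
\]
By Lemma \ref{lem:local} and (F2), the sum of $\gamma_t+h+\iota'(\theta_t)$ over a long block in a tail has second moment at most $CBg+B^2\eta$. Therefore
\begin{equation}\label{lln}
\E\sum_{\text{long blocks}}\Big|\sum_{t\text{ in the block}}\big(\gamma_t+h+\iota'(\theta_t)\big)\Big|\le n\eta .
\end{equation}
The average of $h+\iota'(jL/p)$ over $0\le j<J$ is $h_\tau+O(1/J)$. This proves the first claim.

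For a fixed set $A$, $\mathcal M_A(X)$ is a product of predictive probabilities, each computed from the earlier transitions in $A$. By (F1), $\mathcal M_A(X)\exp(-\sum_{t\in A}\gamma_t)$ has mean one. There are at most $2^{n/B}$ possible sets, so Jensen's inequality gives, for random $A$,
\[
\E\log\mathcal M_A(X)\le\E\sum_{t\in A}\gamma_t+n/B .
\]
Apply \eqref{lln} and average over the $J$ orders.
\end{proof}

It remains to find the error-free risk. We may give the estimator $2m^4$ additional letters before the stationary sequence, generated from a uniform start; by Lemma \ref{lem:mix}, this coupling fails with probability $o(1)$. The labels are then independent under the posterior. Hence the minimum over $\sigma$ lowers the optimal risk by only $O(p^{-1/2})$, and the rule \eqref{assign} applied to the true counts is asymptotically optimal. These counts agree with those of the read model at all but $O(n/m)$ histories. By Lemma \ref{lem:local}, the risk tends to $\varepsilon(\tau)$. \qed

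\subsection{Comparing two partitions}

Write $P^z_v(x)$ for the probability of generating the word $x$ from the history $v$ under the labelling $z$. The \emph{forward tree} of $v$ consists of the histories reached after $0,\ldots,b-1$ steps. If these are all distinct, put
\[
\mathcal C_z(v)=\big\{x\in\Sigma^b:\ P^z_v(x_1^i)\le e^{-ih+\kappa}\text{ for all }i\le b\big\},
\]
where $x_1^i=(x_1,\ldots,x_i)$. Otherwise put $\mathcal C_z(v)=\emptyset$; such a history never occurs in a simple read. Write $x\sim y$ if $|\log\Lambda(x_1^i,y_1^i)-iI_W|\le\kappa$ for every prefix length $i$.

\begin{lemma}\label{lem:tree}
For $\psi:\Sigma^b\to[0,\infty)$, let $\bar\psi(x_1^i)$ be the average of $\psi$ over all completions of $x_1^i$, and let $\|\psi\|=\max_{x,\,0\le i\le b}e^{-ih}\bar\psi(x_1^i)$. For each $v$,
\[
\PP\Big(\sum_{x\in\mathcal C_z(v)}P^z_v(x)\psi(x)>e^{2\kappa}\|\psi\|\Big)\le e^{-m^2}.
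\]
\end{lemma}

\begin{proof}
Condition on the labels of at most $m^2b$ vertices of the tree and of all their ancestors. Group the words $x$ by the prefix $x_1^i$ that first leads out of this set, taking $i=b$ if there is none. There are at most $m^C$ such prefixes. A prefix that contributes has probability at most $e^{-ih+\kappa}$, and the later letters are uniform once the other labels are averaged. So the conditional mean of the sum is at most $m^Ce^\kappa\|\psi\|\le e^{2\kappa-1}\|\psi\|$. Now apply Lemma \ref{lem:moment} with $j=m^2$.
\end{proof}

Given two labellings $z,z'$, call a triple $(x,y,x')$ \emph{regular} on a short block starting at histories $(v,v')$ if, on that block, $x\in\mathcal C_z(v)$, $x'\in\mathcal C_{z'}(v')$ and $x'\sim y$. For $\ell\in\{b,B\}$, define
\[
G_\ell(v,v')=\sum P^z_v(x)\,W(y|x)\,P^{z'}_{v'}(x')\,\Lambda(x',y),
\]
where the sum is over triples of length $\ell$ that are regular on every short block. This measures how well $z'$ explains noisy data generated by $z$. The next lemma is the central step. It holds for all pairs of typical labellings at once, so they may be dependent.

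\begin{lemma}\label{lem:dict}
There is a set $\mathcal G$ of labellings, of probability at least $1-e^{-m}$, with the following property. For all $z,z'\in\mathcal G$ there is a set $\mathcal D$ of pairs of words of length $m-B$, called the dictionary, such that:
\begin{itemize}
\item[(a)] $|\mathcal D|\le p/m^2$, and each word $u$ has at most $d^{2B}$ partners $u'$ with $(u,u')\in\mathcal D$;
\item[(b)] $G_B(v,v')\le e^{B\eta}$, unless the last $m-B$ letters of $v$ and $v'$ form a pair in $\mathcal D$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: one tree against a fixed word.} For $i\le b$ and $x'\in\Sigma^i$, let
\[
\psi_{x'}(x)=\sum_{y:\,x'\sim y}W(y|x_1^i).
\]
If the letters of $x$ after position $j<i$ are uniform, the corresponding letters of $y$ have law $\nu$. The product of the factors $\Lambda$ over these positions has mean one, and $x'\sim y$ forces it to be at least $e^{(i-j)I_W-2\kappa}$. Thus $\bar\psi_{x'}(x_1^j)\le e^{2\kappa-(i-j)I_W}$. By (A3),
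\[
\|\psi_{x'}\|\le e^{2\kappa-i\min(h,I_W)}\le e^{2\kappa-i(I_W-h)}.
\]
Call a labelled forward tree \emph{good} if
\begin{equation}\label{good}
\sum_{x\in\mathcal C_z(v)}P_v^z(x)\psi_{x'}(x)\le e^{4\kappa-i(I_W-h)}\quad\text{for all }i\le b,\ x'\in\Sigma^i .
\end{equation}
By Lemma \ref{lem:tree}, all trees of $z$ are good with probability at least $1-e^{-m^2/2}$.

\emph{Step 2: one tree against another.} Fix a good labelled tree $\zeta$ at $v$. Then
\[
G_b(v,v')=\sum_{x'\in\mathcal C_{z'}(v')}P^{z'}_{v'}(x')\psi_\zeta(x'),\qquad
\psi_\zeta(x')=\sum_{x\in\mathcal C_z(v)}P_v^z(x)\sum_{y:\,x'\sim y}W(y|x)\Lambda(x',y).
\]
Relax the constraint $x'\sim y$ to the first $i$ positions and average over the later letters of $x'$. Each later factor $\Lambda$ becomes one. Hence \eqref{good} gives $\bar\psi_\zeta\le e^{iI_W+\kappa}e^{4\kappa-i(I_W-h)}$ on prefixes of length $i$, so that $\|\psi_\zeta\|\le e^{5\kappa}$.

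Call $(v,v')$ \emph{exceptional} if $G_b(v,v')>e^{7\kappa}$. For fixed $\zeta$ and $v'$, this has probability at most $e^{-m^2}$ over $z'$. A forward tree meets fewer than $d^{2b}$ forward trees. So if more than $K=d^{3b}$ histories $v'$ are exceptional for $\zeta$, then $d^b$ of them have disjoint trees. The probability that this happens for some good $\zeta$ is at most $k^{d^b}(pe^{-m^2})^{d^b}$. Let $\mathcal G$ consist of the labellings for which it does not happen and all trees are good. For $z,z'\in\mathcal G$, each $v$ then lies in at most $K$ exceptional pairs $(v,v')$.

\emph{Step 3: the dictionary.} Put $(u,u')$ in $\mathcal D$ if at least $m^3K$ exceptional pairs $(v,v')$ contain $u$ and $u'$ at the same offset. Then $|\mathcal D|\le(B+1)pK/(m^3K)$, and each $u$ has at most $(B+1)d^BK$ partners. This proves (a).

For (b), split the sum $G_B$ according to the last $j\in\{0,b,\ldots,B-b\}$ for which the histories after $j$ steps form an exceptional pair. The terms with no such $j$ contribute at most $e^{7\kappa B/b}$. Otherwise, the pair after $j$ steps contains the last $m-B$ letters of $(v,v')$, and ends with the first $j$ letters of $(x,x')$. There are thus fewer than $m^3K$ possibilities for these $j$ letters. For each of them, regularity and (A3) bound the total weight of the first $j$ steps by
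\[
e^{j(I_W-2h)+3\kappa B/b}\le e^{3\kappa B/b}.
\]
The next short block contributes a factor of at most $d^b$, and each later one at most $e^{7\kappa}$. Altogether, $\log G_B\le C(b+\kappa B/b)\le B\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:entropy}}

For later use we allow some labels to be revealed. Let $O$ contain each history with probability $\phi\in[0,1)$, independently of the other histories and of everything else. Let $Z=\PP(Y\mid O,z_O)/\nu(Y)$ be the likelihood ratio, evaluated at the data.

\begin{lemma}\label{lem:div}
$\E\log Z\le n\big(I_W-h_\tau+\phi\log(1/r)\big)^++n\eta$.
\end{lemma}

\begin{proof}
\emph{Step 1: a second copy.} Draw $(z',X')$ from the posterior given $(Y,O,z_O)$. Then $(z',X',Y,O)$ has the same law as $(z,X,Y,O)$. Call a read \emph{bad} if $(X,Y,X')$ fails to be regular on one of its short blocks. If $z$ or $z'$ is outside $\mathcal G$, call every read bad. By (F2) and Hoeffding's inequality, the number $\beta$ of bad reads has $\E\beta\le J\eta$.

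In the other reads, \emph{mark} a long block if the $m-B$ letters of $X$ and $X'$ preceding it form a pair in the dictionary of $(z,z')$. In each cell that has a marked block, take the interval from its first marked block to its last, inclusive. Let $A$ be the union of these intervals, and put
\[
\Xi=d^{L\beta}\,\mathcal M_A^O(X')\prod_{t\in A}\Lambda(X'_t,Y_t).
\]
Here $\mathcal M^O_A(x')$ is the average of $\prod_{t\in A}R_{z'(v'_t)}(x'_t)$ over independent labels outside $O$, with $z'_O=z_O$, and $v'_t$ denotes the history in $x'$. We have
\[
\log\mathcal M_A^O(X')\le\log\mathcal M_A(X')+\log(1/r)\,\#\{t\in A:V'_t\in O\}.
\]
By (F2), the sums of $\log\Lambda(X'_t,Y_t)-I_W$ and of $\ind\{V_t'\in O\}-\phi$ over a long block are $O(\sqrt B)$ in mean absolute value. With Lemma \ref{lem:select}, this gives
\[
\E\log\Xi\le\big(I_W-h_\tau+\phi\log(1/r)\big)\E|A|+n\eta .
\]
By Jensen's inequality, it now suffices to prove $\E(Z/\Xi)\le e^{n\eta}$.

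Bayes' formula gives
\begin{equation}\label{second}
\E\frac Z\Xi=\E_0\sum_{x'}\frac{P^{z'}(x')\,\Lambda(x',Y)}{\Xi}.
\end{equation}
Here $P^{z'}$ is the law of the reads under $z'$, and terms with $\Lambda(x',Y)=0$ are omitted. Under $\E_0$, the labels of $z'$ outside $O$ are drawn afresh, independently of $(z,X,Y)$. There are at most $2^{J+n/B}=e^{n\eta}$ possibilities for $A$ and the set of bad reads. We fix one and bound its contribution to \eqref{second}. If all reads are bad, the contribution is at most one, so suppose otherwise.

\emph{Step 2: the transitions in $A$.} Given $z$, draw in advance independent trajectories $\Gamma_{v,1},\Gamma_{v,2},\ldots$ from every history $v$. Generate $X$ with fresh randomness outside $A$. On the $i$th interval of $A$ that begins at the history $v$, copy the start of $\Gamma_{v,i}$. This produces the correct law for $X$.

Given $\Gamma$, the counts $\bN^A(x')$ of any contributing $x'$ can be recovered from the following description.
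\begin{itemize}
\item A set $\mathcal D$ satisfying Lemma \ref{lem:dict}(a). There are at most $e^{Cp/m}$ choices.
\item For each $v$, the number of intervals that begin at $v$. These numbers sum to at most $3n/m$, so there are at most $e^{Cn(\log m)/m}$ choices.
\item For each trajectory used, the length of its interval, the indices of the dictionary partners at its first and last marked blocks, and $2B$ further letters. These are the first $B$ letters of the initial history of $x'$, and the letters of $x'$ on the last long block. There are at most $e^{CB}$ choices per interval.
\end{itemize}
Indeed, a cell is shorter than $m-B$, so the last item determines $x'$ on the interval and on the $m$ positions before it. The order of the intervals need not be recorded, because it does not affect the counts. Hence there are at most $e^{n\eta}$ descriptions.

The ratio $\prod_{t\in A}R_{z'(v'_t)}(x'_t)/\mathcal M_A^O(x')$ depends on $x'$ only through these counts. Bound it by its sum $\Psi$ over all descriptions, which is a function of $(z',O,\Gamma)$ alone. Each term has mean one over $z'$, so $\E_0\Psi\le e^{n\eta}$.

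\emph{Step 3: the other transitions.} Condition on $(z,z',O,\Gamma)$ and take out the factor $\Psi$. The factors $\Lambda$ on $A$ cancel against $\Xi$. We now sum over $x'$ and average over $X$ and $Y$, working backwards in time.

A bad read contributes a factor of at most $d^L$, which cancels against $\Xi$. The first $m$ letters of any other read contribute one. An interval of $A$ contributes the number of possibilities for $x'$ on it, which is at most $d^{3B}$ by Lemma \ref{lem:dict}(a). Every remaining long block is unmarked and regular, so it contributes at most $e^{B\eta}$ by Lemma \ref{lem:dict}(b). The product of all these factors is at most $e^{n\eta}$. Together with Step 2, this bounds \eqref{second} by $e^{n\eta}$.
\end{proof}

Now take $\phi=0$. Since $Z=\PP(X)\Lambda(X,Y)/\PP(X\mid Y)$, Lemma \ref{lem:select} and (F2) give
\[
\big|H(X\mid Y)-n(h_\tau-I_W)-\E\log Z\big|\le n\eta .
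\]
Both $H(X\mid Y)$ and $\E\log Z$ are nonnegative. With Lemma \ref{lem:div}, we obtain
\begin{equation}\label{rate}
\big|H(X\mid Y)-n(h_\tau-I_W)^+\big|\le n\eta ,
\end{equation}
which proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:nothing}}

(a) Choose $\phi>0$ with $I_W+\phi\log(1/r)<h_\tau$. By Lemma \ref{lem:div},
\[
I(z_O;Y\mid O)\le\E\log Z\le n\eta .
\]
For each permutation $\sigma$, consider $\sum_{w\in O}\big(\ind\{\sigma(\hat z(w))=z(w)\}-\pi_{\max}\big)$. If $z_O$ were independent of $Y$, then given $O$ and $Y$ this would be a sum of independent bounded variables with nonpositive means. Hoeffding's lemma and the Donsker--Varadhan inequality therefore bound its expected maximum over $\sigma$ by $C\sqrt{p(n\eta+1)}=o(p)$. Since $O$ is independent of $(z,Y)$, the sum equals $\phi$ times the sum over all histories, up to $O(\sqrt p)$ in mean. This proves (a).

(b) We perturb the channel, as in the area theorems of coding theory \citep{measson}. Reveal $X_t$ in addition to $Y_t$ on a random set $T$, which contains each position independently with probability $\epsilon$. The new channel has information $I_W+\epsilon(\log d-I_W)$. For small $\epsilon$, this is below both $h_\tau$ and $2h$. Theorem \ref{thm:entropy}, applied to the two channels, gives
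\[
n\epsilon(\log d-I_W)+o(n)=H(X_T\mid Y,T)\le\epsilon\sum_tH(X_t\mid Y).
\]
Since $H(X_t\mid Y_t)\to\log d-I_W$, the claim follows. \qed

\subsection{Proof of Theorem \ref{thm:all}}

In this proof, $Y$ denotes the noisy tails only, and $X'$ is a posterior draw given $Y$. The joint law of $(X,X',Y)$ is unchanged if we exchange $X$ and $X'$, or if we permute the reads.

\medskip
\emph{Step 1: most letters are correct.} Obtain $\tilde Y$ from $Y$ by erasing each letter independently with probability $\epsilon>0$, where $(1-\epsilon)I_W>h_\tau$. By \eqref{rate} for this channel, $H(X\mid\tilde Y)\le n\eta$; omitting the heads costs only $O(n/m)$. Write $Y_{-t}$ for $Y$ without $Y_t$. The chain rule gives
\[
\epsilon\sum_{t\text{ in a tail}}I(X_t;Y_t\mid Y_{-t})\le I(X;Y\mid\tilde Y)\le n\eta .
\]
The distributions $W(\cdot|a)$ are distinct. By Pinsker's inequality, an input law $\rho$ therefore yields information at least $c(1-\sum_a\rho_a^2)$. Also,
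\[
\PP(X_t'\ne X_t)=1-\E\sum_a\PP(X_t=a\mid Y)^2\le1-\E\sum_a\PP(X_t=a\mid Y_{-t})^2 .
\]
Hence $\E\,\#\{t:X_t'\ne X_t\}\le n\eta$. Identify $\Sigma$ with the integers modulo $d$. With probability $1-\eta$, the difference $X'-X$ lies in the set $\mathcal F$ of vectors with at most $nm^{-c}$ nonzero entries, and $\log|\mathcal F|\le n\eta$.

\medskip
\emph{Step 2: the errors are a recoding of shorter words.} Let $\ell$ be the least integer with $d^\ell\ge\log^3m$. Write $u_t$ and $u'_t$ for the first $m-\ell$ letters of $V_t$ and $V'_t$. Call a transition $t$ \emph{split} if $u_s=u_t$ and $u'_s\ne u'_t$ for some transition $s$. We claim that
\begin{equation}\label{split}
\E\,\#\{\text{split transitions}\}=o(n).
\end{equation}

Say that $t$ has \emph{type I} if $V_t=V_s$ for exactly one $s=s(t)<t$, while $V'_t$ is new in $X'$. For a fixed value $e\in\mathcal F$ of $X'-X$, this property and the letter $X_{s(t)}$ are determined by the past of either sequence. By (F1) and (A1), given the past of $X$, the letter $X_t$ equals $a=X_{s(t)}$ with probability
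\[
d\sum_\alpha\pi_\alpha R_\alpha(a)^2\ge1/d+c .
\]
Given the past of $X'$, the letter $X'_t$ is uniform. Apply Azuma's inequality to each sequence, with a union bound over $\mathcal F$. With probability $1-\eta$,
\[
\sum_{\text{type I}}\big(\ind\{X_t=X_{s(t)}\}-1/d-c\big)\ge-n\eta,\qquad
\sum_{\text{type I}}\big(\ind\{X'_t=X_{s(t)}\}-1/d\big)\le n\eta .
\]
Subtracting and using Step 1, we see that at most $n\eta$ transitions have type I.

Say that $t$ has \emph{type II} if $u_t=u_s$ for exactly one $s<t$, this $s$ is in an earlier read, and $u'_t$ differs from all earlier $u'_{s'}$. For fixed $e$, this is determined by the letters of $X$ before position $t-\ell$. With conditional probability at least $r^\ell$, the next $\ell$ letters make $V_t=V_s$, and then $t$ has type I. Apply Azuma's inequality along each residue class modulo $\ell$, again with a union bound over $\mathcal F$. With probability $1-\eta$,
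\[
r^\ell\,\#\{\text{type II}\}\le\#\{\text{type I}\}+n\eta .
\]
Since $r^{-\ell}\le(\log m)^C$, the expected number of transitions of type II is at most $n\eta$.

Let $\mathcal T(t)=\{s:u_s=u_t\text{ or }u'_s=u'_t\}$ and $K_0=d^\ell\log m$. Call $s$ \emph{spoiled} if its read in $X$ is not simple, or if $u_s$ and $u'_s$ differ in more than $m/20$ places. By (F2) and Step 1, the expected number of spoiled transitions is at most $n\eta$. Call $t$ \emph{ordinary} if $|\mathcal T(t)|\le K_0$ and $\mathcal T(t)$ has no spoiled member.

All but $o(n)$ transitions are ordinary, in expectation. To see this, choose $t$ uniformly. Given $z$ and the read of $t$, the expected number of occurrences of $u_t$ in other reads is at most $n\sum\bar q(w)$, summed over the $d^\ell$ histories $w$ that begin with $u_t$. By \eqref{density}, this quantity divided by $d^\ell$ is bounded in probability. The same holds for $X'$, so $|\mathcal T(t)|\le K_0$ with probability tending to one. Each spoiled transition belongs to $\mathcal T(t)$ for at most $2K_0$ such $t$.

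If $t$ is ordinary, the words $u_s$ with $s\in\mathcal T(t)$ are within Hamming distance $m/10$ of one another. They therefore lie in distinct reads. Suppose that $t$ is also split, with witness $s$, and permute the reads at random. With probability at least $K_0^{-2}$, the first two members of $\mathcal T(t)$ are $s$ and $t$, in this order. Then $t$ has type II. By exchangeability, the expected number of ordinary split transitions is at most $K_0^2n\eta=o(n)$. This proves \eqref{split}.

\medskip
\emph{Step 3: the recoding is the identity.} Write $W_a=W(\cdot|a)$, and define
\[
\chi(a,a',y)=W_a(y)-W_{a'}(y)-\tfrac12\big(\|W_a\|_2^2-\|W_{a'}\|_2^2\big).
\]
This function is bounded and antisymmetric in $(a,a')$. Its mean under $y\sim W_a$ is $\frac12\|W_a-W_{a'}\|_2^2$, which is at least $c$ when $a\ne a'$.

In this step we consider only transitions $t$ whose history lies in a tail. Let $j(t)$ be the first position of the sequence at which $u_t$ and $u'_t$ differ, or the first position of $u_t$ if they agree. Let $\mathcal U$ contain each word of length $m-\ell$ independently with probability $1/m$, and put
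\[
S=\sum_{t:\,u_t\in\mathcal U}\chi\big(X_{j(t)},X'_{j(t)},Y_{j(t)}\big).
\]
Averaging over $\mathcal U$ and then exchanging $X$ and $X'$ shows that $\E S=0$.

A \emph{table} $\vartheta$ assigns to each word in $\mathcal U$ one of its positions and a replacement letter. There are at most $(md)^{|\mathcal U|}$ tables. Define $S_\vartheta$ like $S$, with the position and the second letter taken from $\vartheta(u_t)$. Given $X$ and $\mathcal U$, this is a sum of functions of the independent letters of $Y$. Let $\Pi$ count the pairs $(t,t')$ in one read with $|t-t'|<m$ and $u_t,u_{t'}\in\mathcal U$. Only such pairs can use the same letter of $Y$, and $\E\Pi\le Cn/m$ by (F2). Hoeffding's lemma and the Cauchy--Schwarz inequality give
\[
\E\max_\vartheta\big|S_\vartheta-\E(S_\vartheta\mid X,\mathcal U)\big|
\le C\sqrt{\frac nm\cdot\frac{p\,d^{-\ell}}m\log m}=o(n/m).
\]
Choose the table that copies the position $j(t)$ and the letter $X'_{j(t)}$ from the first occurrence of each word. Its terms agree with those of $S$ at every transition that is not split. Therefore
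\[
0=\E S\ge\frac cm\,\E\,\#\{t:u_t\ne u'_t\}-\frac Cm\,\E\,\#\{\text{split transitions}\}-o(n/m).
\]
By \eqref{split}, $\E\,\#\{t:u_t\ne u'_t\}=o(n)$. Apart from $o(n)$ positions near the heads and ends of reads, each word of length $m+1$ is covered by two of the words $u_t$. This proves (a).

Each wrong transition affects the counts of at most two histories. So $\bN_w(X')=\bN_w(X)$ for all but $o(p)$ histories in expectation, and (b) follows from the proof of Proposition \ref{prop:clean}. \qed

\end{document}
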